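# Sharp Identification of Partially Linear Structure in Gaussian Additive Models over Ellipsoids, for Every Design at Small Error Probabilities

Claude

*Autonomous unpublished manuscript*

**Summary.** Penalized estimators can consistently sort the components of an additive model into zero, linear and nonlinear ones, but their theory does not tell how weak a component may be on the design at hand. We construct a procedure whose detection threshold for each component is within a factor $1+o(1)$ of the minimax threshold, uniformly over all designs and sample sizes. The result assumes Gaussian errors, a bounded number of active components, and a known list of $M$ candidate classes that are products of ellipsoids, such as Sobolev balls. With $p$ covariates, the error probability $\delta$ must satisfy $\log(2pM)=o\{\log(1/\delta)\}$. The procedure combines quadratic statistics obtained by convex programming, and an example shows that one such statistic is not enough. For fixed $p$, Sobolev smoothness above $1/2$ and errors with four moments, it is consistent under every covariate distribution that identifies the components.

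*Key words:* Concurvity; Convex programming; Exact constants; Minimax testing; Partially linear additive model.

## 1. Introduction

An additive model is easier to interpret, and can be estimated more accurately, when we know which components vanish and which are linear. Lian, Chen, and Yang (2012) learn this structure with two SCAD penalties. Their main results give consistent identification and oracle normality of the slopes. They treat a fixed regression function and assume a continuous covariate density with marginals bounded above and below. Related procedures are due to Zhang, Cheng, and Liu (2011) and Huang, Wei, and Ma (2012). Lian, Liang, and Ruppert (2015) and Li, Wang, and Nettleton (2019) allow many covariates. These works give sufficient conditions for consistency, and do not determine the smallest effect that can be identified.

Exact constants for such thresholds are known when the problem is diagonal in some basis. This covers signal detection in white noise (Ermakov, 1991; Ingster and Suslina, 2003), selection in the additive white noise model (Ingster and Stepanova, 2014; Butucea and Stepanova, 2017), and tests of diagonal quadratic functionals (Comminges and Dalalyan, 2013). Observed covariates, however, may be clustered, tied or nearly functions of one another. The threshold then depends on how well the other components can imitate the one being examined.

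For arbitrary designs, convex programming gives nearly optimal inference on linear functionals (Donoho, 1994) and nearly optimal tests between convex hypotheses (Goldenshluger, Juditsky, and Nemirovski, 2015). That theory covers the question of whether a slope is zero. It does not cover nonlinearity, for which the alternative is not a union of a few convex sets. Juditsky and Nemirovski (2016) build quadratic tests for nonconvex hypotheses by lifting to second moments. We show in Section 3 that a single quadratic test can miss the minimax threshold by a fixed factor.

In this article we attain the threshold, including its constant, on every design. We assume Gaussian errors, ellipsoidal classes, a bounded number of active components and a small error probability. Under these conditions, no method with the same error guarantee can work with appreciably weaker signals. The main step is a dichotomy. A search whose size does not depend on the design produces either a test or a pair of Gaussian priors showing that no test does much better. We know of no earlier result giving the sharp threshold for nonlinearity without conditions on the design.

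Besides quadratic lifting, we borrow the combination of pairwise tests from the Le Cam–Birgé tradition, the conditioning argument of Csiszár (1984), and Gaussian priors on ellipsoids in the manner of Pinsker (1980). Fixing a few directions until the remaining covariance is small is an idea familiar from the rounding of semidefinite programs (Barak, Raghavendra, and Steurer, 2011). Section 2 presents the procedure and its properties, Section 3 gives the example, and the Appendix contains the proofs.

## 2. Methodology

### 2.1 Model and Minimax Thresholds

We observe
$$Y_i=\mu+\sum_{j=1}^p f_j(X_{ij})+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where $n\ge2$, $\mu\in\mathbb R$ and $\int_0^1f_j=0$. The points $X_i\in[0,1]^p$ are arbitrary, and we condition on them if they are random. We write $\|\cdot\|$ for the $L^2[0,1]$ norm and $|\cdot|$ for the Euclidean norm. The nonlinearity of a component $g$ is
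$$\Delta(g)=\min_\beta\|g-\beta(x-1/2)\|.$$

By an *ellipsoid* we mean the closed unit ball of a Hilbert space of functions with zero integral that is compactly embedded in $C[0,1]$. Examples are balls of any radius in the Sobolev space $H^d$ with $d>1/2$, splines with a positive definite quadratic constraint on their coefficients, and $\{0\}$. We use the following assumptions.

- **(A1)** The vector $f=(f_1,\dots,f_p)$ lies in the union $\mathcal F$ of known classes $\mathcal F_1,\dots,\mathcal F_M$. Each class is a product of $p$ ellipsoids, at most $s$ of which differ from $\{0\}$.
- **(A2)** The errors are independent $N(0,\sigma^2)$ variables, where $\sigma$ lies in a known interval $[\sigma_-,\sigma_+]$ with $0<\sigma_-\le\sigma_+$.
- **(A2′)** The errors are independent, with mean zero, common variance $\sigma^2$ in the same range, and $E\epsilon_i^4\le\kappa\sigma^4$.

The list in (A1) can range over active sets, smoothness indices and radii. The procedure is not told which class contains $f$.

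Fix an error probability $\delta$, a component $j$ and a class $\mathcal F_b$. Consider the two testing problems
$$f\in\mathcal F,\ \Delta(f_j)=0\quad\text{against}\quad f\in\mathcal F_b,\ \Delta(f_j)\ge\rho,\tag{2}$$
$$f\in\mathcal F,\ f_j=0\quad\text{against}\quad f\in\mathcal F_b,\ \Delta(f_j)=0,\ \|f_j\|\ge\rho.\tag{3}$$
Let $\rho_j^*(b)$ be the infimum of the $\rho>0$ for which some randomized test of (2) has both error probabilities at most $\delta$, uniformly over $\mu$ and under (A2). Define $\tau_j^*(b)$ from (3) in the same way. These are the exact minimax thresholds of the given design.

### 2.2 A Tree of Quadratic Tests

Let $0<\eta\le1/50$ be an accuracy parameter, and put
$$\gamma=\big\lceil10^8(s+2)^2/\eta^2\big\rceil^{-1},\qquad K=4\gamma^{-2}(5/\gamma)^{4/\gamma^3},\qquad t=\frac{\log(1/\delta)}{1-2\eta}.$$
Rescale so that $\sigma_+=1$, and write $v=\sigma^2$. A *pair problem* is (2) or (3) with $\mathcal F$ replaced by one class $\mathcal F_a$. Its null hypothesis is a product of ellipsoids. Its alternative is such a product together with a lower bound on a seminorm of $f_j$.

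**Reduction to finite dimension.** Fix a pair problem and a trial value $\rho$. In each of its Hilbert spaces, take a finite-dimensional subspace containing the representers of the $n$ evaluations. By compactness, we can choose it so that orthogonal projection onto it moves each member of the ellipsoid by at most $\eta\rho$ in $L^2$. The projection preserves the values at the design points and does not increase the Hilbert norm.

Remove the intercept by putting $y=OY$ and $e=O\epsilon$, where the rows of $O$ form an orthonormal basis of the complement of $(1,\dots,1)^T$. In orthonormal coordinates, the restricted hypotheses are
$$H_0:\ y=Z_0\theta+e,\ \max_k|\theta^k|\le1;\qquad H_1:\ y=Z_1\theta+e,\ \max_k|\theta^k|\le1,\ |G\theta|\ge\rho.\tag{4}$$
On each side $\theta$ has at most $s$ blocks $\theta^k$. We drop the side index $i\in\{0,1\}$ when it is clear.

**Roots.** A root specifies, for each side, a nonempty variance interval $[(l-1)\gamma,l\gamma]\cap[\sigma_-^2,1]$ with $1\le l\le1/\gamma$. The associated reference variance is $w=(l+1)\gamma$. For side 1, the root also specifies a range for $|G\theta|^2$. This is either the *near* range $[\rho^2,400\rho^2]$ or the *far* range $[400\rho^2,\infty)$.

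**States.** For a positive definite matrix $V$, let $D(V)=\{\operatorname{tr}(V-I)-\log\det V\}/2$. A *state* of one side consists of three objects: the first two moments of a random vector $x=(\theta,u)$ with $u\in\mathbb R^{n-1}$, a number $v$ in the chosen interval, and a matrix $V$. They must satisfy
$$E|\theta^k|^2\le1\ \text{ for all }k,\qquad 0\prec V\preceq I/\gamma,\qquad \frac{E|u|^2}{2w}+D(V)\le t.\tag{5}$$
On side 1, $E|G\theta|^2$ must also lie in the chosen range. The *output* of a state is
$$\Big(E(Z\theta+u),\ \ E(Z\theta+u)(Z\theta+u)^T+vI+w(V-I)\Big).\tag{6}$$
It represents the first two moments of $y$ after a distortion of the noise whose cost is at most $t$.

Define the feature map
$$L_ix=(2s+3)^{-1/2}\Big(\theta,\ \frac{u}{\sqrt{2wt}},\ \frac{G\theta}{20\rho}\Big),$$
where the last block is present only on side 1 with the near range. Any two states satisfy
$$E|L_0x_0|^2+E|L_1x_1|^2\le1.\tag{7}$$

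**Nodes.** Each node carries, for each side, a list of pairs $(Q,z)$, where $Q$ is an orthogonal projection and $z$ is a point in its range. The lists are empty at a root. At a node we retain only the states with
$$E|QL_ix-z|^2\le\gamma^2\quad\text{for all pairs }(Q,z)\text{ listed on side }i.\tag{8}$$
The retained states form a compact convex set, and (6) is affine in the state. Let $\mathcal K$ be the set of pairs of retained states, one from each side, with equal outputs. A node is processed as follows.

1. If $\mathcal K$ is empty, the node is a leaf. Strict separation of the two output sets gives a polynomial $q$ of degree at most two. Its mean, computed from the moments (6), is negative for all retained states of side 0 and positive for all those of side 1. A constant serves if either set is empty.

2. Otherwise, let $P_i$ be the sum of the projections listed on side $i$. Minimize over $\mathcal K$ the Frobenius norm of the block diagonal matrix
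$$W=\bigoplus_{i=0,1}(I-P_i)\,E\{L_ix_i(L_ix_i)^T\}\,(I-P_i).$$
Call the minimizing matrix $W^*$, and put $\omega=\|W^*\|_F$. If $\omega\le\gamma$, stop the entire construction and report *failure* at $\rho$.

3. If $\omega>\gamma$, let $Q_0\oplus Q_1$ be the spectral projection of $W^*$ for eigenvalues above $\omega^2/2$. Choose a $\gamma$-net of the ball of radius 2 in the range of $Q_i$, with at most $(5/\gamma)^{\operatorname{rank}Q_i}$ points. For each pair $(z_0,z_1)$ of net points, create a child by adding $(Q_i,z_i)$ to the list of side $i$.

The range of $Q_i$ is orthogonal to that of $P_i$, so each $P_i$ is a projection.

**The test.** Suppose that no failure occurs. Give each leaf the value $q(y)$. Give every other node the maximum over $z_1$ of the minimum over $z_0$ of its children's values. Combine the roots in the same way, maximizing over the choices of side 1 and minimizing over those of side 0. Reject $H_0$ when the result is positive.

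### 2.3 Tuning Parameter Selection

For each pair problem, start from a value of $\rho$ above the maximum of its seminorm on the alternative class. Multiply $\rho$ by $1-\eta$ repeatedly until the first failure. Keep the test from the last successful value $\rho$, and call $(1+\eta)\rho$ its threshold. If the seminorm vanishes on the class, use threshold zero and never reject. Let $\hat\rho_j(b)$ and $\hat\tau_j(b)$ be the maxima over $a$ of these thresholds for (2) and (3), respectively. They do not depend on the responses.

Label component $j$ *nonlinear* if, for some $b$, the tests for (2) reject for every $a$. Otherwise, label it *linear* if the same happens for (3). In the remaining case, label it *zero*.

When $p$ is fixed and only a smoothness $d>1/2$ is known, we choose the other inputs from the design. For an integer $k\ge1$, take $M=1$, $s=p$, balls of radius $k$ in $H^d$, $[\sigma_-,\sigma_+]=[1/k,k]$, $\eta=1/50$ and $\delta=(2pK)^{-50}/k$. Let $k_n$ be the largest $k\le n$ for which all $2p$ thresholds are at most $1/k$, with $k_n=1$ if there is none. The procedure with $k=k_n$ is called the *automatic* procedure.

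### 2.4 Theoretical Results

For $f\in\mathcal F_b$, call a labelling *successful* if the following hold for all $j$.

- If $f_j=0$, it is labelled zero.
- If $f_j$ is linear, it is not labelled nonlinear.
- If $f_j$ is linear and nonzero with $\|f_j\|\ge\hat\tau_j(b)$, it is labelled linear.
- If $f_j$ is nonlinear with $\Delta(f_j)\ge\hat\rho_j(b)$, it is labelled nonlinear.

**Theorem 1 (Sharp identification).** *Assume (A1), $0<\eta\le1/50$, and*
$$\log(1/\delta)\ge\eta^{-1}\log(2pMK),\tag{9}$$
*where $K$, defined in Section 2.2, depends only on $s$ and $\eta$. For every $n\ge2$ and every design, each construction in Section 2.2 has at most $K$ nodes, and the following hold.*

*(a) Under (A2), for every $b$ and $f\in\mathcal F_b$, the labelling is successful with probability at least $1-\delta$.*

*(b) For every $j$ and $b$,*
$$\rho_j^*(b)\le\hat\rho_j(b)\le(1+8\eta)\rho_j^*(b),\qquad \tau_j^*(b)\le\hat\tau_j(b)\le(1+8\eta)\tau_j^*(b).$$

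*(c) Under (A2′), part (a) holds with $1-\delta$ replaced by $1-CpM\{\log(1/\delta)\}^{-1/2}$, where $C$ depends only on $s$, $\eta$ and $\kappa$.*

**Remark 1.** If $s$ is bounded and $\log(2pM)=o\{\log(1/\delta)\}$, then (9) permits $\eta\to0$. The factor in (b) then tends to one, uniformly over designs, sample sizes and ellipsoids. For fixed $p$ and $M$, any sequence $\delta\to0$ qualifies, however slowly it decreases. Any competing labelling rule with the guarantee (a) yields tests of (2) and (3), so its thresholds are at least $\rho_j^*(b)$ and $\tau_j^*(b)$.

**Remark 2.** Each node requires convex programs with semidefinite and log-determinant constraints, which we take to be solved exactly. Consider fixed Sobolev balls and fixed $\sigma_+$. The proof shows that nonzero thresholds are at least of order $n^{-1/2}$, so $O(\eta^{-1}\log n)$ trial values suffice. In the reduction to (4), it is enough to add the representers of the first $O\{(\eta\rho)^{-1/d}\}$ Legendre coefficients, by Jackson's inequality. The programs therefore have dimension polynomial in $n$.

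We now turn to random covariates and a fixed regression function.

- **(A3)** The dimension $p$ is fixed and $f_j\in H^d$ for a known $d>1/2$. The $X_i$ are independent copies of a vector $X\in[0,1]^p$. The errors are i.i.d. and independent of the covariates, with mean zero, positive variance and a finite fourth moment.
- **(A4)** If $g_j\in H^d$, $\int_0^1g_j=0$ and $\sum_jg_j(X_j)$ is almost surely constant, then every $g_j$ is zero.

**Theorem 2 (Consistency).** *Under (A3) and (A4), the automatic procedure labels all components correctly with probability tending to one. If (A4) fails, no procedure has this property for all $f$ allowed by (A3).*

Condition (A4) holds whenever the support of $X$ is the whole cube. It also holds for some singular laws. For example, let $X_1$ be uniform, and let $X_2$ equal $X_1$ or $X_1+\sqrt2\pmod 1$ according to an independent fair coin. Then $g_2$ must be invariant under an irrational rotation, and hence zero.

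To estimate the slopes $\beta$, refit the selected model. Minimize the residual sum of squares plus $\mu^2+\sum_j\|f_j\|_{H^d}^2$, where the sum is over the components labelled nonlinear. Let $X^{(1)}$ collect the covariates with nonlinear effects and $X^{(2)}$ those with nonzero linear effects. Let $U$ be the residual of $X^{(2)}$ after projection onto the $L^2$ closure of the additive $H^d$ functions of $X^{(1)}$, constants included.

**Theorem 3 (Asymptotic normality).** *If (A3) and (A4) hold and $\Sigma=E(UU^T)$ is positive definite, then $\sqrt n(\hat\beta-\beta)\to N(0,\sigma^2\Sigma^{-1})$ in distribution.*

**Remark 3.** Compared with Lian et al. (2012), Theorems 2 and 3 need no covariate density and no smoothness of the projection of $X^{(2)}$. They do need four error moments instead of two. Theorem 3 is included to complete the oracle property. The principle behind it, that a fixed ridge penalty can give efficiency without smoothness of the Riesz representer, appears in Hirshberg, Maleki, and Zubizarreta (2019).

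## 3. An Example

The following example shows why several quadratic statistics are needed. Take $n=p=3$, $M=1$ and known $\sigma$. Let $e_1,e_2$ be an orthonormal basis of the plane orthogonal to $\mathbf 1=(1,1,1)^T$. Let the second and third design columns be $(\mathbf 1+e_1)/2$ and $(\mathbf 1+e_2)/2$, and let $f_2,f_3$ be linear with slopes in $[-1,1]$. In the coordinates $e_1,e_2$, their contribution fills the square $[-1/2,1/2]^2$.

Let the first covariate take three distinct interior values. Choose smooth functions $g_1,g_2$, orthogonal to $1$ and $x$, whose vectors of values are $e_1,e_2$ and which satisfy
$$\|c_1g_1+c_2g_2\|^2=c_1^2-c_1c_2+c_2^2.$$
Narrow bumps provide the required values, and functions supported away from the design points complete the Gram matrix. The first ellipsoid is
$$\{c_1g_1+c_2g_2:\ c_1^2-\tfrac32c_1c_2+c_2^2\le1\}.$$

**Proposition 1.** *Fix $0<\delta\le1/4$. For all sufficiently small $\sigma$, this example has $\rho_1^*\le1.01$. However, no test of the form $\{q(Y)>0\}$, with $q$ a polynomial of degree at most two, has both errors at most $\delta$ at $\rho=1.08$.*

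## 4. Conclusion

For Gaussian errors, ellipsoidal classes and error probabilities satisfying (9), the structure of an additive model can be identified within a factor $1+8\eta$ of the minimax threshold on every design. The exact results of Ermakov (1991) and Comminges and Dalalyan (2013) give closed formulas in diagonal problems. Here, as in Goldenshluger et al. (2015), the threshold is the result of a computation.

Three limitations remain. The bound $K$ is very large, so the result is a theoretical guarantee and does not yet give a practical algorithm. Sharpness is not established for fixed $\delta$, or for $\delta$ a fixed power of $1/p$. Finally, for non-Gaussian errors we prove an error bound and consistency, but not optimality.

## Appendix

The three lemmas concern the construction of Section 2.2 for problem (4). Condition (9) implies $t\ge16/\gamma^3\ge16/(\gamma\eta^2)$. On each variance interval we have $\gamma\le w-v\le2\gamma$ and $w\le1+\gamma$. The function $D$ is convex and nonnegative, with $D(I)=0$. Writing $r-1-\log r=\int_1^r(1-1/x)\,dx$ gives
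$$\frac{(r-1)^2}{2\max(1,r)}\le r-1-\log r\le\frac{(r-1)^2}{2\min(1,r)},\qquad r>0.\tag{10}$$

**Lemma 1.** *A node with nonempty $\mathcal K$ has depth less than $2/\gamma$. There are at most $K$ nodes in all.*

*Proof.* At a branching node put $Q=Q_0\oplus Q_1$. The feasible matrices $W$ form a convex set, so the minimality of $W^*$ gives $\operatorname{tr}(W^*W)\ge\omega^2$ for each of them. Also $W^*\preceq\omega Q+(\omega^2/2)I$, and $\operatorname{tr}W\le1$ by (7). Hence every pair in $\mathcal K$ satisfies
$$E|Q_0L_0x_0|^2+E|Q_1L_1x_1|^2=\operatorname{tr}(QW)\ge\omega/2>\gamma/2.$$
The sets $\mathcal K$ decrease along a path, and the projections on the path are mutually orthogonal. Summing over the ancestors of a node and using (7) proves the depth bound.

Since $\operatorname{tr}W^*\le1$, the rank of $Q$ is at most $2/\gamma^2$. A node therefore has at most $(5/\gamma)^{2/\gamma^2}$ children. Each tree has depth at most $2/\gamma$, and hence at most $2(5/\gamma)^{4/\gamma^3}$ nodes. There are at most $2/\gamma^2$ roots. ∎

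**Lemma 2.** *Suppose that no failure occurs. Both error probabilities of the test for (4) are at most $Ke^{-(1-\gamma)t}$ under (A2), and at most $C_\kappa K(\gamma t)^{-1/2}$ under (A2′).*

*Proof.* Let $H_i$ hold with parameters $\theta$ and $v$. Fix a variance interval containing $v$ and, if $i=1$, a range containing $|G\theta|^2$. Consider only the roots with these choices on side $i$. Attach an event to each of their nodes.

- For a branching node, the event is $|Q_iL_i(\theta,e)|>2$.
- For a leaf, the event is that $|QL_i(\theta,e)-z|\le\gamma$ for all pairs listed on side $i$, and that $q(y)$ has the wrong sign. The wrong sign means $q(y)>0$ if $i=0$, and $q(y)\le0$ if $i=1$.

If the test errs, one of these events occurs. To see this, note that when a max–min value has the wrong sign, the other side has a choice preserving that sign for any given choice of side $i$. We can thus start at a root with the wrong sign and descend, choosing $z_i$ within $\gamma$ of $Q_iL_i(\theta,e)$ at each step. The descent either meets a branching event or ends at a leaf whose event occurs.

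Take one of these events, $\mathcal E$, with probability $\pi>0$. Let $\bar u$ and $S$ be the mean and covariance of $e$ given $\mathcal E$, and put $V^\circ=I+(S-vI)/w$. Then $V^\circ\succeq(1-v/w)I\succeq(\gamma/2)I$. We claim that
$$\frac{|\bar u|^2}{2w}+D(V^\circ)>(1-\gamma)t.\tag{11}$$

Suppose that (11) is false. Obtain $V$ by truncating the eigenvalues of $V^\circ$ at $1/\gamma$. Let $u$ have mean $\bar u$ and covariance $w(V^\circ-V)$, and keep $\theta$ fixed. For $r\ge1/\gamma$, comparison of derivatives shows that
$$r-1-\log(1/\gamma)\le(r-1-\log r)/(1-\gamma).$$
Thus $E|u|^2/(2w)+D(V)\le t$, and we have constructed a state. Its output equals the first two moments of $y$ given $\mathcal E$, because $\operatorname{Cov}(u)+vI+w(V-I)=S$.

Moreover, $\operatorname{Cov}(u)\preceq(S-vI)_+\preceq S$ and $S-\operatorname{Cov}(u)\preceq wV\preceq wI/\gamma$. Consequently, for every projection $Q$ and point $z$,
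$$0\le E\{|QL_i(\theta,e)-z|^2\mid\mathcal E\}-E|QL_i(\theta,u)-z|^2\le\frac{\operatorname{rank}Q}{2\gamma t}.$$
At a branching node, take $Q=Q_i$ and $z=0$. Since $E|L_i(\theta,u)|^2\le1$, we obtain $4<1+1/(\gamma^3t)$, which is false. At a leaf, the left inequality shows that the state satisfies (8). The conditional mean of $q(y)$ then has strictly the correct sign, contrary to the definition of $\mathcal E$. This proves (11).

Under (A2), the conditional law of $e$ has Kullback–Leibler divergence $\log(1/\pi)$ from $N(0,vI)$. A Gaussian law maximizes entropy for given moments, so
$$\log(1/\pi)\ge\frac{|\bar u|^2}{2v}+D(S/v)\ge\frac{|\bar u|^2}{2w}+D(V^\circ).$$
The second inequality holds because $V^\circ$ is a convex combination of $I$ and $S/v$. Hence $\pi\le e^{-(1-\gamma)t}$.

Under (A2′), $\operatorname{Var}(e^THe)\le(\kappa+2)v^2\|H\|_F^2$ for every symmetric $H$. The Cauchy–Schwarz inequality gives
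$$|\bar u|^2\le v/\pi,\qquad\|S+\bar u\bar u^T-vI\|_F^2\le(\kappa+2)v^2/\pi.$$
By (10), $D(V^\circ)\le\|V^\circ-I\|_F^2/(2\gamma)$. The left side of (11) is thus at most $C_\kappa^2/(\gamma\pi^2)$, and so $\pi\le C_\kappa(\gamma t)^{-1/2}$. In both cases, summing over at most $K$ events completes the proof. ∎

**Lemma 3.** *Suppose that failure occurs at $\rho$. Under (A2), every randomized test for (4) at separation $(1-5\eta)\rho$ has an error probability of at least $e^{-(1-5\eta)t}/8$ at some parameter value.*

*Proof.* Take the minimizing pair of states at the node that failed. Let $x_i=(\theta_i,u_i)$ be Gaussian, possibly degenerate, with the moments specified by these states.

*Step 1: concentration.* Put $\Gamma_i=\operatorname{Cov}(L_ix_i)$. By (8) and Lemma 1, $\operatorname{tr}(P_i\Gamma_i)\le(2/\gamma)\gamma^2=2\gamma$. Also $\|(I-P_i)\Gamma_i(I-P_i)\|_{\rm op}\le\omega\le\gamma$. Since $\Gamma_i$ is positive semidefinite, it follows that $\|\Gamma_i\|_{\rm op}\le3\gamma$.

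Let $\xi$ be one of the blocks $\theta^k$, $u/\sqrt{2wt}$ or, in the near case, $G\theta/(20\rho)$. Then $E|\xi|^2\le1$, and the Gaussian variance formula gives
$$\operatorname{Var}(|\xi|^2)\le4\|\operatorname{Cov}(\xi)\|_{\rm op}E|\xi|^2\le12(2s+3)\gamma.$$
A side has at most $s+2$ blocks. By Chebyshev's inequality and the choice of $\gamma$, all their squared norms lie within $\eta/400$ of their means, except with probability at most $0.04$.

In the far case put $r=E|G\theta|^2\ge400\rho^2$. For a scalar Gaussian variable $\zeta$ and $h>0$, the formula for its Laplace transform and $e^{-x}\le(1+2x)^{-1/2}$ give $Ee^{-h\zeta^2}\le(1+2hE\zeta^2)^{-1/2}$. Multiplying over independent principal coordinates yields $Ee^{-h|G\theta|^2}\le(1+2hr)^{-1/2}$. Markov's inequality with $h=200/r$ now gives $P(|G\theta|\le\rho)\le(e/401)^{1/2}<0.09$.

Thus on each side, with probability greater than $3/4$,
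$$\max_k|\theta^k|^2\le1+\eta,\qquad\frac{|u|^2}{2w}+D(V)\le(1+\eta)t,\qquad|G\theta|^2\ge(1-\eta)\rho^2,\tag{12}$$
where the last condition applies only to side 1.

*Step 2: a common mixture.* Put
$$\lambda=\sqrt{1-8\eta},\qquad\tilde v=1-\lambda^2+\lambda^2v,\qquad\alpha=\lambda^2w/\tilde v,\qquad\tilde V=(1-\alpha)I+\alpha V.$$
Then $\tilde v\in[\sigma_-^2,1]$, and
$$\tilde v\ge(1-\lambda^2-2\gamma)+\lambda^2w\ge(1-3\gamma)w.$$
Hence $\alpha\le\lambda^2/(1-3\gamma)<1$ and $0\prec\tilde V\preceq I/\gamma$. For each realization $x=(\theta,u)$, define
$$\mathbb P_x=N(\lambda Z\theta,\tilde vI),\qquad\mathbb Q_x=N\{\lambda(Z\theta+u),\tilde v\tilde V\}.$$

Let $(m_1,m_2)$ be the common output of the two states. Averaging $\mathbb Q_x$ over $x$ gives a Gaussian law with mean $\lambda m_1$ and second moment $\lambda^2m_2+(1-\lambda^2)I$. This law, which we call $\mathbb Q$, is therefore the same for both sides.

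When (12) holds, $\mathbb P_x$ belongs to the corresponding hypothesis at separation $(1-5\eta)\rho$. Indeed, $\lambda^2(1+\eta)\le1$ and $\lambda^2(1-\eta)\ge(1-5\eta)^2$. Let $\ell=\log(d\mathbb Q_x/d\mathbb P_x)$ and $u'=\lambda u/\sqrt{\tilde v}$. Convexity of $D$ and (12) give
$$E_{\mathbb Q_x}\ell=|u'|^2/2+D(\tilde V)\le\alpha(1+\eta)t\le(1-6\eta)t.$$
By (10),
$$\operatorname{Var}_{\mathbb Q_x}\ell=u'^T\tilde Vu'+\tfrac12\|\tilde V-I\|_F^2\le(2/\gamma)E_{\mathbb Q_x}\ell\le2t/\gamma.$$
Chebyshev's inequality then yields $\mathbb Q_x\{\ell>(1-5\eta)t\}\le2/(\gamma\eta^2t)\le1/8$.

*Step 3: change of measure.* For a test $\phi$ with values in $[0,1]$, put $\psi_0=\phi$ and $\psi_1=1-\phi$. On one side, $E_{\mathbb Q}\psi_i\ge1/2$. On that side, the realizations with $E_{\mathbb Q_x}\psi_i\ge1/4$ have probability at least $1/3$, so one of them satisfies (12). For this $x$,
$$E_{\mathbb P_x}\psi_i=E_{\mathbb Q_x}(e^{-\ell}\psi_i)\ge e^{-(1-5\eta)t}(1/4-1/8).\qquad∎$$

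**Proof of Theorem 1.** The bound on the number of nodes is Lemma 1. By (9), $e^{\eta t}\ge2pMK$. Since $\delta=e^{-(1-2\eta)t}$ and $\gamma\le\eta$,
$$Ke^{-(1-\gamma)t}\le\frac{\delta}{2pM},\qquad\tfrac18e^{-(1-5\eta)t}>\delta.\tag{13}$$

Fix a pair problem whose seminorm does not vanish on the alternative class, and let $r^*$ be its minimax threshold at level $\delta$. Suppose that the construction succeeds at $\rho$. The projection in Section 2.2 preserves the law of the data and changes the seminorm by at most $\eta\rho$. By Lemma 2 and (13), the test has errors at most $\delta/(2pM)$ for the full pair problem at separation $(1+\eta)\rho$. In particular, $r^*\le(1+\eta)\rho$.

Suppose instead that it fails at $\rho$. Any test based on $Y$ yields a randomized test based on $y$ with no larger maximal errors. To see this, give $\mu$ a normal distribution with mean $-n^{-1}\sum_{i,j}f_j(X_{ij})$ and variance $(1-v)/n$. Then $\sqrt n\,\bar Y$ is standard normal and independent of $y$, for all $f$ and $v$. Lemma 3 and (13) now give $r^*\ge(1-5\eta)\rho$.

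We also have $r^*>0$. Take an alternative with only the $j$th component nonzero, and shrink it until its vector of values has length at most one. At $\sigma=1$, every test between this alternative and $f=0$ has an error of at least $P\{N(0,1)>1/2\}>\delta$. For fixed classes, this shows that $r^*$ is at least of order $n^{-1/2}$.

The first trial value succeeds, since side 1 has no states. A failure must eventually occur, since $r^*>0$. If $\rho$ is the last successful value, then $r^*\ge(1-5\eta)(1-\eta)\rho$. Hence
$$(1+\eta)\rho\le\frac{1+\eta}{(1-\eta)(1-5\eta)}\,r^*\le(1+8\eta)r^*.$$
Enlarging the null from $\mathcal F_a$ to $\mathcal F$ cannot decrease the minimax threshold. Taking the maximum over $a$ proves the upper bounds in (b).

Now fix $j$ and one of the two questions. If its null holds with $f\in\mathcal F_a$, a false rejection requires one of the $M$ tests with null index $a$ to reject. If its alternative holds above the threshold with $f\in\mathcal F_b$, a missed rejection requires one of the $M$ tests with alternative index $b$ to accept. A union bound over at most $2pM$ events proves (a). The same union bound with the second part of Lemma 2 proves (c). The lower bounds in (b) follow from (a) and the definition of the minimax thresholds. ∎

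**Proof of Theorem 2.** Write $m_f(x)=\sum_jf_j(x_j)$. Fix $k$, $\rho>0$ and one of the problems (2) and (3), and suppose that its alternative is nonempty. The two hypotheses are disjoint and compact in the supremum norm. By (A4), there is $c>0$ such that $\operatorname{Var}\{m_f(X)-m_g(X)\}\ge c^2$ whenever $f$ and $g$ belong to opposite hypotheses. By the uniform law of large numbers, the corresponding empirical standard deviations are all at least $3c/4$ for large $n$, almost surely.

Cover each set of regression functions by a finite $c/8$-net of its own members in the supremum norm. Select the hypothesis containing the net function whose centered vector of values is closest to the centered responses. The true mean is within $c\sqrt n/8$ of one net vector. It is therefore at least $c\sqrt n/4$ from the hyperplane bisecting that vector and any net vector of the other hypothesis. Under (A2), the errors of this test are $O\{\exp(-nc^2/(32k^2))\}$.

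It follows that, for each fixed $k$, all minimax thresholds tend to zero almost surely. By Theorem 1(b), so do the computed thresholds, and hence $k_n\to\infty$ almost surely. Eventually $f$ and $\sigma$ lie in the ranges indexed by $k_n$, and every nonzero component exceeds its relevant threshold. Apply Theorem 1(c) conditionally on the design. Its constant does not depend on $k_n$, so the conditional probability of a wrong label tends to zero. Bounded convergence proves the first assertion.

If (A4) fails for some $g\ne0$, then $f=0$ and $f=g$ have different structures. With suitable intercepts they give the same law of the data, which proves the second assertion. ∎

**Proof of Theorem 3.** By Theorem 2, it suffices to study the fit with the true structure. Let $\mathcal H$ be the Hilbert space of functions $\mu+\sum_jg_j$ of $X^{(1)}$, with the penalty as its squared norm. Its evaluation representers $k_x$ are uniformly bounded. Let $\Phi:\mathcal H\to\mathbb R^n$ be evaluation at the sample, put $R=(I+\Phi\Phi^*)^{-1}$, and let $B$ be the design matrix of $X^{(2)}$. Then
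$$\hat\beta=(B^TRB)^{-1}B^TRY,\qquad Y=B\beta+\Phi g+\epsilon$$
for a fixed $g\in\mathcal H$.

Write a column of $B$ as $h+r$, where $h$ holds the values of the projection and $r$ those of the corresponding coordinate $U_l$ of $U$. The projection lies in the $L^2$ closure of $\mathcal H$, so
$$h^TRh=\min_{g'\in\mathcal H}\{|h-\Phi g'|^2+\|g'\|_{\mathcal H}^2\}=o_P(n).$$

Put $\zeta=n^{-1/2}\Phi^*r$, $\hat C=\Phi^*\Phi/n$ and $C=E(k_{X^{(1)}}\otimes k_{X^{(1)}})$. The vector $\zeta$ is a normalized sum of i.i.d. centered elements of $\mathcal H$ with finite second moment. Also $\hat C\to C$ in operator norm, in probability. For fixed $J\le n$,
$$n^{-1}r^T(I-R)r=\langle\zeta,(n\hat C+I)^{-1}\zeta\rangle\le\langle\zeta,(JC+I)^{-1}\zeta\rangle+o_P(1).$$
The first term on the right has expectation $E\{U_l^2\langle k_{X^{(1)}},(JC+I)^{-1}k_{X^{(1)}}\rangle\}$. This tends to zero as $J\to\infty$ by dominated convergence, because $k_{X^{(1)}}$ is almost surely orthogonal to the kernel of $C$. Thus $r^T(I-R)r=o_P(n)$.

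Since $0\preceq R\preceq I$ and $R\Phi\Phi^*R=R(I-R)$, these two bounds give
$$|R(h+r)-r|=o_P(\sqrt n),\qquad\|\Phi^*R(h+r)\|_{\mathcal H}=o_P(\sqrt n).$$
The first implies $B^TRB/n\to\Sigma$ in probability. With a conditional variance bound, it also gives $B^TR\epsilon=\sum_iU_i\epsilon_i+o_P(\sqrt n)$, where $U_i$ now denotes the residual vector of observation $i$. The second implies $B^TR\Phi g=o_P(\sqrt n)$. The central limit theorem completes the proof. ∎

**Proof of Proposition 1.** Suppose that $f_1=c_1g_1+c_2g_2$ lies in the ellipsoid and $\Delta(f_1)>1$. Then $c_1c_2>0$, and hence $\max(|c_1|,|c_2|)\ge\Delta(f_1)$. At separation $1.01$, every alternative mean therefore has a planar coordinate of absolute value at least $0.51$. Every null mean has both planar coordinates at most $0.5$ in absolute value. Thresholding at $0.505$ proves the first claim.

Suppose that quadratic tests $q_m$ have errors at most $1/4$ at separation $1.08$, along a sequence $\sigma_m\to0$. Normalize their coefficients and pass to a subsequence with limit $q\ne0$. Then $q\le0$ at every null mean and $q\ge0$ at every alternative mean.

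The coefficients $\pm(1.2,0.3)$ and $\pm(0.3,1.2)$ lie in the ellipsoid and have $\Delta^2=1.17>1.08^2$. Adding points of the square shows that, for each intercept, $(\pm0.7,0)$ and $(0,\pm0.7)$ are alternative means. The uniform law on these four points has the same first two moments as the uniform law on $(\pm c,\pm c)$, where $c=0.7/\sqrt2<1/2$. Hence $q$ vanishes at the latter four points.

These points are interior maxima of $q$ on the square, so its planar gradient vanishes at all of them. The gradient is affine and the points are not collinear, so $q$ is zero on the whole plane. This holds for every intercept, which contradicts $q\ne0$. ∎
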